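# A Short Proof of Strong Convergence for the Lexicographic Ky Fan Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Thuy and Anh proposed a projected subgradient method for the lexicographic Ky Fan inequality in a real Hilbert space. We give a short proof of their strong convergence theorem under its original hypotheses. The upper-level bifunction is strongly monotone, is convex and weakly continuous in its second variable, and has a nonempty diagonal subdifferential that is upper semicontinuous in Berge's sense. The lower-level variational inequality is solvable, its mapping is paramonotone, weakly closed and Lipschitz continuous, and the step size conditions are unchanged. One penalty inequality reduces the analysis to a linear recursion, so the usual case analysis with Maingé's lemma is not needed. We also prove that a solution exists, and we avoid a boundedness assertion in the original proof that can fail.

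**Keywords** Ky Fan inequalities · Variational inequalities · Paramonotonicity · Subgradient · Penalty inequality

**Mathematics Subject Classification (2010)** 65K10 · 90C25

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $F:C\to\mathcal H$ and $g:C\times C\to\mathbb R$ be given. Write
$$S:=\mathrm{Sol}(F,C)=\{x\in C:\langle F(x),y-x\rangle\ge 0\ \ \forall y\in C\}.$$
The *lexicographic Ky Fan inequality* $LKF(g,F,C)$ is the problem
$$\text{find } x^*\in S \text{ such that } g(x^*,y)\ge 0\quad\forall y\in S.$$
Three familiar problems have this form.

1. *Ky Fan inequality*: take $F=0$, so that $S=C$.
2. *Bilevel variational inequality*: take $g(x,y)=\langle G(x),y-x\rangle$ with $G:C\to\mathcal H$.
3. *Nearest solution problem*: take $g(x,y)=\langle x-a,y-x\rangle$, which selects the point of $S$ closest to $a$.

Maingé [11] combined projected subgradients with a viscosity term to minimize a function over $S$. Vuong, Strodiot and Nguyen [14] extended this approach to equilibrium constraints. Anh, Thuy and Anh [1] treated $LKF(g,F,C)$ with $g$ strongly monotone and $F$ paramonotone.

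The proof in [1] follows the iterates through four claims and quotes four auxiliary lemmas. It splits twice into cases, according to whether an auxiliary sequence is eventually monotone, and each time invokes a lemma of Maingé [10]. This case analysis remains common for bilevel methods; see [4, Theorem 3] and [2]. It can also be packaged in a lemma on real sequences, as in [13].

Our aim is to prove the theorem of [1] without it. Under the hypotheses of [1], recalled in Section 2, we show that for each $\varepsilon>0$ there is $N$ such that
$$\langle NF(x)+w,\;x-x^*\rangle\ \ge\ \frac\rho2\big(\|x-x^*\|^2-\varepsilon\big)$$
for all $x\in C$ and all subgradients $w$ of $g(x,\cdot)$ at $x$. Here $x^*$ is the solution and $\rho$ is the modulus of strong monotonicity. This inequality does not involve the algorithm. Inserted into the one-step estimate, it gives a linear recursion, from which both boundedness and convergence follow. In particular, we never study weak cluster points of the iterates.

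The ingredients have precedents. The inequality is proved by the classical compactness argument for exterior penalties; see Cabot [6] for related estimates in hierarchical minimization. Uniform lower bounds of a similar kind underlie the summability condition of Attouch and Czarnecki [3] and its operator versions, for instance [5, Lemma 2.1(iv)]. No such condition is imposed here. The passage to the weak limit in Lemma 4 comes from Maingé [11], and is also used in [1]. The accompanying property of paramonotone mappings is standard [9], as is the treatment of the final recursion (compare [15]).

The proof in [1] takes two facts for granted: that a solution exists, and that the chosen subgradients are bounded. The second can fail under the stated hypotheses (Example 1). Section 2 collects the assumptions, proves existence, and gives a substitute for the boundedness. Section 3 contains the convergence proof, which needs none of the lemmas of Section 2 if those two facts are granted. Section 4 gives three examples.

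## 2 Preliminaries

The metric projection $\Pr_C$ is nonexpansive and satisfies
$$\langle p-\Pr\nolimits_C(p),\,y-\Pr\nolimits_C(p)\rangle\le0\qquad\forall p\in\mathcal H,\ y\in C. \tag{1}$$

We use the following terminology.

- $F$ is *paramonotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$, with equality only when $F(x)=F(y)$.
- $F$ is *weakly closed* if $z^n\in C$, $z^n\rightharpoonup z$ and $F(z^n)\rightharpoonup u$ imply $u=F(z)$.
- $g$ is *$\rho$-strongly monotone*, where $\rho>0$, if $g(x,y)+g(y,x)\le-\rho\|x-y\|^2$ for all $x,y\in C$.
- A set-valued map $T$ from $C$ to $\mathcal H$ is *upper semicontinuous* if, for each $x\in C$ and each weakly open $U\supset T(x)$, we have $T(y)\subset U$ for all $y\in C$ close enough to $x$ in norm.

The last notion is Berge's. We use its norm-to-weak form, which is implied by every other combination of the norm and weak topologies. The *diagonal subdifferential* of $g$ is
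$$\partial_2g(x,x):=\{w\in\mathcal H: g(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\}.$$

The assumptions are as follows.

- **(A₁)** $g$ is $\rho$-strongly monotone. For each $x\in C$, $g(x,x)=0$, the function $g(x,\cdot)$ is convex and weakly continuous, and $\partial_2g(x,x)\neq\emptyset$.
- **(A₂)** $F$ is paramonotone, weakly closed and Lipschitz continuous on $C$.
- **(A₃)** $S\ne\emptyset$.
- **(A₄)** $\mu>0$, and the nonnegative sequences $\{\alpha_k\}$, $\{\lambda_k\}$ satisfy
$$\alpha_k\to0,\qquad\sum_k\lambda_k^2<\infty,\qquad\sum_k\alpha_k\lambda_k=\infty.$$
- **(A₅)** The map $x\mapsto\partial_2g(x,x)$ is upper semicontinuous.

These are the hypotheses of [1, Theorem 1], where (A₅) is part of (A₁). Nonemptiness of $\partial_2g(x,x)$ is tacit there; the algorithm needs it in order to start from an arbitrary point. The further conditions $\sum\alpha_k=\sum\lambda_k=\infty$ listed in [1] follow from (A₄).

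We record three immediate consequences. First, by (A₁), for $w\in\partial_2g(x,x)$ and $v\in\partial_2g(y,y)$,
$$\langle w,x-y\rangle\ \ge\ g(y,x)+\rho\|x-y\|^2\ \ge\ \langle v,x-y\rangle+\rho\|x-y\|^2. \tag{2}$$
Second, by (A₂), $F$ is bounded on bounded sets, so weak closedness gives
$$z^n\in C,\ \ z^n\rightharpoonup z\quad\Longrightarrow\quad F(z^n)\rightharpoonup F(z). \tag{3}$$
Third, we have Minty's description $S=\{x\in C:\langle F(y),y-x\rangle\ge0\ \forall y\in C\}$. One inclusion follows from monotonicity. For the other, replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. Hence $S$ is closed and convex.

The next classical result is used only to prove that a solution exists.

**Lemma 1** (Fan [8]) *Let $X$ be a nonempty subset of a Hausdorff topological vector space, and let $K(y)$, $y\in X$, be compact sets. If $\mathrm{conv}\{y_1,\dots,y_m\}\subset\bigcup_iK(y_i)$ for all $y_1,\dots,y_m\in X$, then $\bigcap_{y\in X}K(y)\ne\emptyset$.*

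**Lemma 2** *Assume (A₁)–(A₃). Then $LKF(g,F,C)$ has at most one solution. It has a solution if some upper semicontinuous map $T$ satisfies $\emptyset\ne T(x)\subset\partial_2g(x,x)$ on $C$, and in particular if (A₅) holds.*

*Proof* Two solutions $x,y$ satisfy $0\le g(x,y)+g(y,x)\le-\rho\|x-y\|^2$, so they coincide.

For existence we use the standard argument of Fan and Minty. For $y\in S$, the set
$$K(y):=\{x\in S: g(y,x)+\rho\|x-y\|^2\le0\}$$
is closed and convex. It is bounded because $g(y,\cdot)$ has a subgradient at $y$, so it is weakly compact. Let $x=\sum t_iy_i$ be a convex combination of points of $S$. Then $\sum t_ig(x,y_i)\ge g(x,x)=0$, so $g(x,y_i)\ge0$ for some $i$, and strong monotonicity gives $x\in K(y_i)$. By Lemma 1 there is $x^*\in S$ with $g(y,x^*)\le0$ for all $y\in S$.

Suppose that $g(x^*,y)<0$ for some $y\in S$. The weakly open set $U=\{v:\langle v,y-x^*\rangle<0\}$ then contains $T(x^*)$. For small $t>0$ it therefore contains $T(y_t)$, where $y_t=x^*+t(y-x^*)\in S$. Any $v\in T(y_t)$ now gives $0\ge g(y_t,x^*)\ge-t\langle v,y-x^*\rangle>0$, which is absurd. Thus $x^*$ is a solution. □

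The last lemma of this section replaces the boundedness of the subgradients. Its first step is an argument on upper semicontinuous maps going back to Choquet [7]. Its second is the usual test of a monotone operator against a small ball, as in [12].

**Lemma 3** *Assume (A₁) and (A₅). Let $\bar x\in C$ and $0<a<b$. There is $M$ such that*
$$\|w\|\le M\big(1+\max\{0,\langle w,x-\bar x\rangle\}\big)$$
*whenever $x\in C$, $a\le\|x-\bar x\|\le b$ and $w\in\partial_2g(x,x)$.*

*Proof* We first find $\delta\in(0,a/2]$ and $L$ such that
$$\|v\|\le L\quad\text{whenever } y\in C,\ \ 0<\|y-\bar x\|\le3\delta,\ \ v\in\partial_2g(y,y). \tag{4}$$
If there were none, we could choose $y^n\to\bar x$ with $y^n\ne\bar x$, and $v^n\in\partial_2g(y^n,y^n)$ with $\|v^n\|\to\infty$. By the uniform boundedness principle, after passing to a subsequence, $|\langle v^n,e\rangle|\to\infty$ for some $e\in\mathcal H$. The set $V=\{v^n: n\ge1\}$ is then weakly closed, and by (2) it does not meet $\partial_2g(\bar x,\bar x)$. So (A₅) fails for $U=\mathcal H\setminus V$, a contradiction.

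Now let $x$ and $w\ne0$ be as in the statement, and put
$$\theta=\frac{2\delta}{\|x-\bar x\|}\in(0,1],\qquad z=\bar x+\theta(x-\bar x)\in C,\qquad p=z+\frac{\delta w}{\|w\|},\qquad y=\Pr\nolimits_C(p).$$
Since $\|y-z\|\le\delta$ and $\|z-\bar x\|=2\delta$, the bound (4) applies at $y$. Take $v\in\partial_2g(y,y)$. By (1), $v+t(p-y)\in\partial_2g(y,y)$ for all $t\ge0$, so (4) forces $p=y$. As $\|x-p\|\le b$, inequality (2) yields $\langle w,x-p\rangle\ge\langle v,x-p\rangle\ge-Lb$. Therefore
$$\delta\|w\|=\langle w,x-z\rangle-\langle w,x-p\rangle\le(1-\theta)\langle w,x-\bar x\rangle+Lb,$$
and $M=\max\{1,Lb\}/\delta$ has the required property. □

## 3 Convergence Results

The method of [1] is the following.

**Algorithm 1**

*Initialization.* Fix $x^0\in C$ and parameters satisfying (A₄). For $k=0,1,\dots$, perform two steps.

*Step 1.* Select any $w^k\in\partial_2g(x^k,x^k)$.

*Step 2.* Compute
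$$d^k=F(x^k)+\alpha_kw^k,\qquad\eta_k=\max\{\mu,\|d^k\|\},\qquad x^{k+1}=\Pr\nolimits_C\Big(x^k-\frac{\lambda_k}{\eta_k}d^k\Big).$$

The analysis rests on the penalty inequality announced in the introduction.

**Lemma 4** *Assume (A₁) and (A₂), let $x^*$ solve $LKF(g,F,C)$, and put $\phi(x)=\langle F(x),x-x^*\rangle$. Then $\phi\ge0$ on $C$, and for each $\varepsilon>0$ there is an integer $N\geq1$ such that*
$$N\phi(x)+\langle w,x-x^*\rangle\ge\frac\rho2\big(\|x-x^*\|^2-\varepsilon\big)\qquad\forall x\in C,\ w\in\partial_2g(x,x). \tag{5}$$

*Proof* Since $F$ is monotone and $x^*\in S$,
$$\phi(x)\ge\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in C. \tag{6}$$
Suppose that (5) fails for every $N$. By the first inequality in (2), there are points $z^n\in C$ with
$$n\phi(z^n)+g(x^*,z^n)+\frac\rho2\|z^n-x^*\|^2<-\frac{\rho\varepsilon}2. \tag{7}$$
For a fixed $w^*\in\partial_2g(x^*,x^*)$ we have $g(x^*,z^n)\ge-\|w^*\|\,\|z^n-x^*\|$. Hence (7) shows that $\{z^n\}$ is bounded and that $\phi(z^n)\to0$. Pass to a subsequence with $z^n\rightharpoonup z\in C$. By monotonicity and (3),
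$$\phi(z^n)\ge\langle F(z),z^n-z\rangle+\langle F(z^n),z-x^*\rangle\longrightarrow\phi(z).$$
Thus $\phi(z)\le0$, and both inequalities in (6) are equalities at $z$. Paramonotonicity gives $F(z)=F(x^*)$, so
$$\langle F(z),y-z\rangle=\langle F(x^*),y-x^*\rangle\ge0\qquad\forall y\in C.$$
Therefore $z\in S$, and so $g(x^*,z)\ge0$. But (7) and the weak continuity of $g(x^*,\cdot)$ give $g(x^*,z)\le-\rho\varepsilon/2$, a contradiction. □

Besides (A₅), we allow an alternative hypothesis. It consists of the two facts that the proof in [1] takes for granted.

- **(A₅′)** $LKF(g,F,C)$ has a solution, and $\{w^k\}$ is bounded whenever $\{x^k\}$ is bounded.

**Theorem 1** *Assume (A₁)–(A₄) and either (A₅) or (A₅′). Then $LKF(g,F,C)$ has exactly one solution $x^*$, and the sequence $\{x^k\}$ of Algorithm 1 converges strongly to $x^*$.*

*Proof* Existence and uniqueness follow from Lemma 2 or (A₅′). Fix $\varepsilon>0$, take $N$ from Lemma 4, and set
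$$r_k=\|x^k-x^*\|,\qquad\gamma_k=\frac{\alpha_k\lambda_k}{\eta_k},\qquad\sigma_k=N\phi(x^k)+\langle w^k,x^k-x^*\rangle.$$
Since $\alpha_k\to0$ and $\gamma_k\le\alpha_k\lambda_k/\mu\to0$, we may restrict attention to indices so large that $N\alpha_k\le1$ and $\rho\gamma_k\le1$. Because $\phi\ge0$, we then have $\langle d^k,x^k-x^*\rangle\ge\alpha_k\sigma_k$. Nonexpansiveness of $\Pr_C$ and $\|d^k\|\le\eta_k$ give
$$r_{k+1}^2\le\Big\|x^k-x^*-\frac{\lambda_k}{\eta_k}d^k\Big\|^2\le r_k^2-2\gamma_k\sigma_k+\lambda_k^2. \tag{8}$$

**Claim 1** The sequence $u_k:=\max\{r_k^2-\varepsilon,0\}$ has a finite limit $\ell$.

By (5), $2\sigma_k\ge\rho(r_k^2-\varepsilon)$. So (8) yields the linear recursion
$$r_{k+1}^2-\varepsilon\le(1-\rho\gamma_k)(r_k^2-\varepsilon)+\lambda_k^2,$$
whence $u_{k+1}\le u_k+\lambda_k^2$. The nonnegative sequence $u_k+\sum_{j\ge k}\lambda_j^2$ is therefore nonincreasing, and the claim follows.

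**Claim 2** $\ell=0$.

Suppose that $\ell>0$. Then $r_k^2\to\varepsilon+\ell$, so $\{x^k\}$ and $\{F(x^k)\}$ are bounded. By (5), $\sigma_k\ge\rho\ell/4$ for large $k$. Moreover, $\|w^k\|\le M(1+\sigma_k)$ for some $M$ and all large $k$. This is immediate under (A₅′). Under (A₅) it is Lemma 3 with $\bar x=x^*$, because $\sigma_k\ge\max\{0,\langle w^k,x^k-x^*\rangle\}$. Hence there is $c>0$ such that, for large $k$,
$$\eta_k\le\mu+\|F(x^k)\|+\alpha_k\|w^k\|\le c\,\sigma_k.$$
Now (8) becomes
$$\frac2c\,\alpha_k\lambda_k\le r_k^2-r_{k+1}^2+\lambda_k^2.$$
Summing over $k$ gives $\sum\alpha_k\lambda_k<\infty$, contrary to (A₄).

The two claims show that $\limsup_k r_k^2\le\varepsilon$. Since $\varepsilon>0$ was arbitrary, $x^k\to x^*$ in norm. □

**Remark 1** Lipschitz continuity of $F$ was used only to know that $F$ is bounded on bounded sets. Weak continuity of the convex functions $g(x,\cdot)$ was used only through lower semicontinuity. Theorem 1 therefore remains true with these two weaker assumptions.

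## 4 Examples

The examples explain the roles of (A₅) and (A₅′). In each of them, $\{\alpha_k\}$ and $\{\lambda_k\}$ are positive sequences satisfying (A₄).

**Example 1** *Under (A₁)–(A₅), the sequences $\{w^k\}$ and $\{\eta_k\}$ can be unbounded.* Let $\mathcal H=\mathbb R$, $C=[0,\infty)$, $F=0$ and $g(x,y)=(x+1)(y-x)$. Then $\partial_2g(x,x)=\{x+1\}$ for $x>0$, and $\partial_2g(0,0)=(-\infty,1]$. Assumptions (A₁)–(A₅) hold, and $x^*=0$.

Choose $w^k=-k/\alpha_k$ whenever $x^k=0$. When $x^k>0$, the next iterate is either $0$ or smaller than $x^k$ by at least $\lambda_k\min\{\alpha_k/\mu,1\}$. These amounts have infinite sum, so $x^k=0$ for infinitely many $k$. At those indices $\eta_k\ge k$. Thus the bound (9) of [1] fails, although $x^k\to0$ by Theorem 1.

**Example 2** *Assumption (A₅) cannot be replaced by closedness of the graph or by continuity in the Hausdorff distance.* Let $\mathcal H=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $F=0$ and $g(x,y)=\langle x,y-x\rangle$. Then (A₁)–(A₄) hold and $x^*=0$. The map $\partial_2g(x,x)=\{x_1\}\times\mathbb R$ has both of the properties just named.

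Take $x^0=(1,0)$ and $w^k=(x_1^k,\,2^{k+2}\lambda_k)$. Then $x_1^{k+1}=(1-\gamma_k)x_1^k$, where $\gamma_k=\alpha_k\lambda_k/\eta_k\le2^{-k-2}$. Hence $x_1^k\ge1/2$ for every $k$, and the iterates do not converge to $x^*$.

**Example 3** *Assumption (A₅′) covers natural cases that (A₅) excludes.* Let $C$ be a full-dimensional simplex in $\mathbb R^n$ with $n\ge2$, and let $F$ satisfy (A₂) and (A₃). Consider a bifunction of the type used in [1, Section 4],
$$g(x,y)=\langle Px+Qy+q,\;y-x\rangle,$$
where $Q$ is symmetric positive semidefinite and $P-Q$ is positive definite. Then (A₁) holds.

By (1), the set $\partial_2g(y,y)$ is unbounded at every boundary point $y$ of $C$. No boundary point is isolated in the boundary, so (4), and with it (A₅), fails. However, $T(x)=\{(P+Q)x+q\}$ is a continuous selection of $\partial_2g(x,x)$ that is bounded on $C$. By Lemma 2, the choice $w^k=(P+Q)x^k+q$ satisfies (A₅′), and Theorem 1 applies.

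## References

1. Anh, P.N., Thuy, L.Q., Anh, T.T.H.: Strong convergence theorem for the lexicographic Ky Fan inequality. Vietnam J. Math., published online 1 August 2017
2. Arunrat, T., Nimana, N.: Subgradient methods for a class of simple bilevel fractional programs. arXiv:2612.39451
3. Attouch, H., Czarnecki, M.-O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differ. Equ. **248**, 1315–1344 (2010)
4. Balhag, A., Mazgouri, Z., Théra, M.: Weak and strong convergence of an inertial proximal method for solving bilevel monotone equilibrium problems. arXiv:2210.10714
5. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
6. Cabot, A.: Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J. Optim. **15**, 555–572 (2005)
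7. Choquet, G.: Convergences. Ann. Univ. Grenoble **23**, 57–112 (1947–1948)
8. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
9. Iusem, A.N.: On some properties of paramonotone operators. J. Convex Anal. **5**, 269–278 (1998)
10. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
11. Maingé, P.-E.: Projected subgradient techniques and viscosity methods for optimization with variational inequality constraints. Eur. J. Oper. Res. **205**, 501–506 (2010)
12. Rockafellar, R.T.: Local boundedness of nonlinear, monotone operators. Michigan Math. J. **16**, 397–407 (1969)
13. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
14. Vuong, P.T., Strodiot, J.J., Nguyen, V.H.: Projected viscosity subgradient methods for variational inequalities with equilibrium problem constraints in Hilbert spaces. J. Glob. Optim. **59**, 173–190 (2014)
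15. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
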